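# Looking One Step Ahead: the Exact Long-Horizon Performance of LA-MinUCB in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

LA-MinUCB, proposed by Fan et al. [1], is a local Bayesian optimization algorithm that selects each batch to minimize the expected minimum of the Upper Confidence Bound (UCB). It is Bayes-optimal when one iteration remains. We determine how much of this optimality survives over a long horizon on a large domain. Consider a unit-variance RBF prior, noise variance $\sigma^2$, batch size $b$, and any fixed dimension and positive UCB coefficient. We prove that the ratio between the value of LA-MinUCB and the Bayes-optimal value converges to
$$\min\Big\{1,\ \sqrt{\tfrac{3b}{2(b+\sigma^2)}}\Big\}.$$
One-step optimality therefore extends to long horizons exactly when $b\ge 2\sigma^2$. Below this threshold, the number of evaluations needed to reach a given level is the optimal number raised to the power $2(b+\sigma^2)/(3b)$, which can be arbitrarily large. The lower bound also holds for the Matérn-5/2 kernel.

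## 1 Introduction

Bayesian optimization searches for the minimum of an expensive, noisy function with the help of a Gaussian process surrogate. Learning the function everywhere is often too costly, so local methods concentrate on improving the current solution. GIBO [2, 3] and MPD [4] do so by learning a descent direction. Fan et al. [1] proposed moving to the minimizer of the UCB instead. Their best-performing algorithm, LA-MinUCB, also chooses its samples by looking one batch ahead at that minimum.

The guarantee for LA-MinUCB in [1, Theorem 2] concerns the last iteration only. In experiments the algorithm runs for many iterations, and it sometimes reaches better solutions than the other local methods. This leads to two questions.

1) Does one-step Bayes optimality extend to many steps, at least up to a universal constant factor?

2) The standard deviation term rewards samples near the current solution. Does it confine LA-MinUCB to local search, or can the algorithm compete with the best global policy?

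In this paper we answer both questions when the domain spans many length-scales. We study the unmodified algorithm with a fixed batch size and UCB coefficient, as in the experiments of [1], and measure it by the objective of their Theorem 2. Our contributions are the following.

- We prove a lower bound for the RBF and Matérn-5/2 kernels. If $b<2\sigma^2$, LA-MinUCB loses a constant fraction of the Bayes-optimal value, and this fraction tends to one as the noise grows.
- We show that the bound is exact for the RBF kernel. In particular, if $b\ge2\sigma^2$, this local algorithm is asymptotically Bayes-optimal among all policies.
- We obtain the exact exponent of the number of evaluations that LA-MinUCB needs to reach a given fraction of the global minimum.

## 2 Literature Review

The theory of local Bayesian optimization mainly concerns stationarity. Wu et al. [3] analyze GIBO, Fan et al. [1] analyze MinUCB, and von Rohr et al. [5] obtain frequentist guarantees and local regret bounds for GIBO. These rates do not compare the value found with that of an optimal policy.

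LA-MinUCB is a relative of the Knowledge Gradient, which is one-step optimal and consistent on a fixed finite set [6]. Bect et al. [7] prove its consistency on compact domains by a supermartingale argument, and we borrow their bound on the sum of expected gains. Wang and Powell [8] give finite-time guarantees under a submodularity assumption. Frazier and Powell [9] observe that the value of information need not be concave in the number of replications, so a one-step rule can undervalue noisy measurements. That effect underlies our lower bound. Ryzhov [10] and Li and Gao [11] derive sampling rates for finitely many alternatives by comparing the Gaussian tails of one-step gains, an idea that we also use.

The closest work in terms of regime is by Wüthrich et al. [12], who bound the simple regret of variants of expected improvement and optimistic UCB on domains too large to search exhaustively. Our benchmark, Theorem 1, is what their work and the theory of Gaussian extremes suggest. To our knowledge, the exact long-horizon ratio to the Bayes-optimal value, and its threshold in the noise level, are new.

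## 3 Preliminaries

### 3.1 Bayesian Optimization

We minimize $f\sim GP(0,k)$ over a compact set $\mathbb X$, using evaluations corrupted by independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Given a dataset $D$, the posterior has mean $\mu_D$, covariance $k_D$ and standard deviation $\sigma_D$. For a coefficient $\beta>0$, put
$$U_D(x)=\mu_D(x)+\beta\sigma_D(x),\qquad V(D)=\min_{x\in\mathbb X}U_D(x),$$
and let $x_D$ be a minimizer. We write $D\cup Z$ for the dataset obtained by evaluating a batch $Z$, in which points may repeat. The *gain* of $Z$ and the best gain are
$$G_D(Z)=V(D)-\mathbb E\,V(D\cup Z),\qquad \Gamma(D)=\max_{Z\in\mathbb X^b}G_D(Z).$$

**Algorithm 1 (LA-MinUCB [1]).** Set $D_0=\emptyset$. For $t=1,\dots,n$:

1. Choose $Z_t\in\mathbb X^b$ maximizing $G_{D_{t-1}}$, and evaluate it to obtain $D_t'$.
2. Evaluate $x_{D_t'}$ once to obtain $D_t$.

Return $x_{D_n}$. Ties may be broken in any measurable way.

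The algorithm uses $N=(b+1)n$ evaluations. A *policy* is any adaptive, possibly randomized, rule for choosing $N$ evaluations. The Bayes-optimal value $V_n^{\rm opt}$ is the infimum over policies of the expected final value of $V$.

### 3.2 Gaussian process and its batch update

Let $s_Z(x)=(k_D(Z,Z)+\sigma^2I)^{-1/2}k_D(Z,x)$. For a standard Gaussian vector $\xi$,
$$\mu_{D\cup Z}(x)=\mu_D(x)+s_Z(x)\cdot\xi,\qquad \sigma^2_{D\cup Z}(x)=\sigma_D^2(x)-|s_Z(x)|^2 .$$
These formulas remain valid under adaptive sampling [7]. They imply
$$U_{D\cup Z}(x)\le U_D(x)+s_Z(x)\cdot\xi,\qquad |U_{D\cup Z}(x)-U_D(x)|\le|s_Z(x)|\,(|\xi|+\beta).\tag{1}$$

We assume $k(x,x)=1$ and define
$$\chi=1+\frac{\sigma^2}{b},\qquad \alpha_*=\frac{3}{2\chi}=\frac{3b}{2(b+\sigma^2)} .$$
If $Z$ has at most $b$ points, then $k_D(Z,x)k_D(x,Z)\preceq\sigma_D^2(x)k_D(Z,Z)$ and $k_D(Z,Z)\preceq bI$. Hence
$$|s_Z(x)|\le \sigma_D(x)/\sqrt\chi,\qquad |s_Z(x)|\le|k_D(Z,x)|/\sigma .\tag{2}$$

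## 4 The relationship between resampling and exploration

This section explains the threshold informally. Suppose that after about $n$ evaluations we have $V(D)=-u$, with $u$ large.

Resampling the current solution reduces its standard deviation, which is at least of order $n^{-1/2}$. This lowers the UCB by at least a constant times $n^{-3/2}$, even if the solution never moves.

Spending the batch in an unexplored region moves the posterior mean there by a Gaussian variable of variance at most $1/\chi$. The gain is about $e^{-\chi u^2/2}$. Exploration therefore loses to resampling once $u^2>2\alpha_*\log n$.

However, an unexplored region lies below $-u$ with the much larger probability $e^{-u^2/2}$. The look-ahead credits only the discoveries that a single batch can reveal. An optimal policy keeps exploring until $u^2\approx2\log n$, which suggests that LA-MinUCB is optimal exactly when $\alpha_*\ge1$.

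A proof must exclude three other behaviors. Spare points of a batch could explore at no cost. The algorithm could visit many regions early and exploit them later. Finally, local refinement could consume the whole budget before the predicted level is reached. Appendices B.3, B.4 and B.5 treat these in turn.

## 5 Lower Bound Analysis of LA-MinUCB

We use the two kernels of [1, Theorem 1].

**Assumption 1.** With $r=|x-x'|$, the kernel is either the RBF kernel $e^{-r^2/2}$ or the Matérn-5/2 kernel $(1+\sqrt5r+5r^2/3)e^{-\sqrt5r}$.

**Assumption 2.** The parameters $d,b,\sigma,\beta$ are fixed. The domain is $\mathbb X=[0,R]^d$, where $R^d=n^{\kappa+o(1)}$ as $n\to\infty$ for some $\kappa>0$.

Equivalently, the domain is the unit cube and the length-scale is $1/R$. We first record the benchmark.

**Theorem 1.** *Under Assumptions 1 and 2, $V_n^{\rm opt}=-(1+o(1))\sqrt{2\min\{\kappa,1\}\log n}$.*

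LA-MinUCB faces a further barrier.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\alpha>\min\{\kappa,1,\alpha_*\}$, LA-MinUCB satisfies*
$$P\Big(\min_{t\le n}V(D_t)\ge-\sqrt{2\alpha\log n}\Big)\to1 .$$

The proofs are in Appendices B.2 and B.4. Since $\alpha_*\to0$ as $\sigma\to\infty$, no universal approximation factor can be added to [1, Theorem 2]. The barrier does not depend on $\beta$. It also appears when $\alpha_*<\kappa<1$, where the budget is large enough to cover the whole domain.

## 6 The Exact Value of Looking One Step Ahead

For the RBF kernel the barrier is attained.

**Theorem 3.** *Under Assumption 2 with the RBF kernel, for every $0<\alpha<\min\{\kappa,1,\alpha_*\}$, LA-MinUCB satisfies*
$$P\Big(V(D_n)\le-\sqrt{2\alpha\log n}\Big)\to1 .$$
*For the Matérn-5/2 kernel, the same holds for $0<\alpha<\min\{\kappa,1/\chi\}$.*

We have $\mathbb E|f(x_{D_n})-V(D_n)|\le1+\beta$. Theorems 2 and 3 therefore also describe the true function value of the returned point.

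**Corollary 1.** *For the RBF kernel and $\kappa\ge1$,*
$$\lim_{n\to\infty}\frac{\mathbb E\,V(D_n)}{V_n^{\rm opt}}=\min\Big\{1,\ \sqrt{\tfrac{3b}{2(b+\sigma^2)}}\Big\}.$$
*For the Matérn-5/2 kernel, all limit points of the ratio lie between $\sqrt{b/(b+\sigma^2)}$ and this value.*

A constant loss in value is a polynomial loss in evaluations. To first order, the global minimum of $f$ is $-\sqrt{2\log R^d}$.

**Corollary 2.** *Take the RBF kernel and $p\in(0,1)$. Let $T$ be the first iteration of LA-MinUCB with $V(D_T)<-p\sqrt{2\log R^d}$. As $R\to\infty$,*
$$\frac{\log T}{\log R^d}\to p^2\max\Big\{1,\ \frac{2(b+\sigma^2)}{3b}\Big\}\quad\text{in probability}.$$
*No policy has an exponent below $p^2$.*

For example, when $\sigma^2=2$, batch size $1$ needs roughly the square of the optimal number of evaluations, while batch size $4$ attains the optimal exponent. The proofs are in Appendix B.5.

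## 7 Conclusion

For the RBF prior on a large domain, the one-step optimality of LA-MinUCB extends to long horizons if and only if the batch size is at least twice the noise variance. Below this threshold, the reward for resampling ends exploration early, and we have computed the resulting loss exactly.

Our results are first-order asymptotics in fixed dimension and do not address rates for the gradient norm. We have not determined the exact ratio for the Matérn kernel, nor for a coefficient $\beta_t$ that grows with $t$.

## A Additional details of the notation

Throughout, $n$ is large, $L=\log n$ and $\rho=L^3$. All datasets have at most $N$ points.

- Positive constants $c,C$ depend only on fixed parameters, and $\Lambda$ denotes a factor of the form $CL^C$. They may change from line to line.
- A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. All such bounds, and all $o(\cdot)$ terms, are uniform over datasets and policies.
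- "With high probability" (w.h.p.) means with probability $1-o(1)$.
- $\mathcal F_i$ is the information after $i$ individual evaluations, and $\mu_i,\sigma_i$ describe the corresponding posterior. The $i$-th evaluation point is $\mathcal F_{i-1}$-measurable.
- $\zeta_i$ is the standardized prediction error of the $i$-th evaluation, and $\zeta$ is a generic standard Gaussian variable. For a batch, $|\xi|^2$ is the sum of its $\zeta_i^2$.

Let $\phi(x)=k(x,\cdot)$, a unit vector in the reproducing kernel Hilbert space. Then $k_D(x,x')=\langle\phi(x),C_D\phi(x')\rangle$, where $C_D=(I+\sigma^{-2}\sum_{z\in D}\phi(z)\otimes\phi(z))^{-1}$. In particular,
$$(1+N/\sigma^2)^{-1}I\preceq C_D\preceq I,\qquad \sigma_D^2(x)\ge c/n.\tag{3}$$

## B Theoretical analysis for LA-MinUCB

Sections B.1 and B.2 apply to every policy. Section B.3 describes optimal batches, and Sections B.4 and B.5 prove the main results.

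### B.1 Two properties of the posterior covariance

The first lemma uses the conjugation argument of Combes and Thomas [13].

**Lemma 1.** *For both kernels, $k_D(x,x')$ is negligible whenever $|x-x'|\ge\rho$.*

*Proof.* Let $z_j$ be the data locations and $K$ their kernel matrix. For a vector $p$ with $|p|=1/L$, put $(K_p)_{jl}=e^{p\cdot(z_j-z_l)}K_{jl}$. If $S$ is the spectral density of $k$, then for every real vector $v$,
$$v^TK_pv=\int\Big|\sum_jv_je^{\mathrm i\omega\cdot z_j}\Big|^2\operatorname{Re}S(\omega+\mathrm ip)\,d\omega .$$
For the RBF kernel, $\operatorname{Re}S(\omega+\mathrm ip)=e^{|p|^2/2}S(\omega)\cos(\omega\cdot p)$. Its negative part has integral at most $Ce^{-cL^2}$.

For the Matérn kernel, $S(\omega+\mathrm ip)$ is proportional to $(5+|\omega|^2-|p|^2+2\mathrm i\,\omega\cdot p)^{-(5+d)/2}$. The base has argument at most $|p|$ in absolute value, so the real part is positive.

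The squared sum is at most $N|v|^2$, so in both cases $v^TK_pv\ge-\sigma^2|v|^2/2$. Hence $\|(K_p+\sigma^2I)^{-1}\|\le2/\sigma^2$. The matrix $K_p$ is a diagonal conjugate of $K$. Taking $p$ along $z_j-z_l$ gives
$$\big|[(K+\sigma^2I)^{-1}]_{jl}\big|\le2\sigma^{-2}e^{-|z_j-z_l|/L}.$$
Also $k(x,x')\le Ce^{-|x-x'|/L}$. The formula for $k_D$ and the triangle inequality now give $|k_D(x,x')|\le CN^2e^{-|x-x'|/L}$. ∎

The second lemma is a variant of the log-determinant argument of [14].

**Lemma 2.** *Take the RBF kernel. Let $D^0\subset\dots\subset D^r$ be datasets with $r\le N$, and let $x_1,\dots,x_r$ lie in a union of $m\ge1$ unit balls. Then*
$$\sum_{l=1}^r\log\frac{\sigma^2_{D^{l-1}}(x_l)}{\sigma^2_{D^l}(x_l)}\le\Lambda m .$$
*Consequently, for $\epsilon\le1$, at most $\Lambda m/\epsilon^2$ iterations $t$ evaluate a point $z$ of this union with $\sigma_{D_{t-1}}(z)\ge\epsilon$.*

*Proof.* For each center $a$, the functions $e^{-|y-a|^2/2}(y-a)^\gamma/\sqrt{\gamma!}$, $\gamma\in\mathbb N_0^d$, form an orthonormal basis of the Hilbert space [15]. If $|x-a|\le1$, the part of $\phi(x)$ with $|\gamma|>L$ has squared norm at most $\sum_{j>L}1/j!$, which is negligible. So all $\phi(x_l)$ are within negligible distance of a subspace of dimension at most $m(L+1)^d$.

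Let $\Sigma_l$ be the compression of $C_{D^l}$ to this subspace, and let $\psi_l$ be the projection of $\phi(x_l)$ onto it. By (3), the $l$-th variance ratio equals $\langle\psi_l,\Sigma_{l-1}\psi_l\rangle/\langle\psi_l,\Sigma_l\psi_l\rangle$ up to negligible relative error. Since $\Sigma_l\preceq\Sigma_{l-1}$, this is at most $\det\Sigma_{l-1}/\det\Sigma_l$. The logarithms telescope, and (3) gives the bound.

For the last claim, evaluating $z$ divides its variance by at least $1+\sigma_{D_{t-1}}^2(z)/\sigma^2$. ∎

### B.2 The posterior mean under an arbitrary policy

The fields $f$ and $\nabla f$ are stationary, Gaussian and continuous. The Borell–TIS inequality and a union bound over unit cubes give
$$\mathbb E\sup_{\mathbb X}|f|^2+\mathbb E\sup_{\mathbb X}|\nabla f|^2=O(L).\tag{4}$$
Let $\mathcal E$ be the event that $|\zeta_i|\le L$ and $\sup_{\mathbb X}|\nabla\mu_i|\le L$ for all $i\le N$. It holds w.h.p., by a union bound and by Doob's inequality for $\mathbb E[\sup|\nabla f|\mid\mathcal F_i]$.

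Fix a regular grid in $\mathbb X$, with spacing of order $1/L$, such that every point of $\mathbb X$ is within $1/L$ of the grid. It has $n^{\kappa+o(1)}$ points, at most $\Lambda$ of which lie in any ball of radius $3\rho$. On $\mathcal E$, moving to the nearest grid point changes $\mu_i$ by at most $1$.

A grid point is *touched* once an evaluation is made within distance $\rho$ of it. We list the touched points in the order of first touch, breaking ties lexicographically. For every policy, their number is at most
$$n^{\min\{\kappa,1\}+o(1)}.\tag{5}$$
A point $y$ is *fresh* for $D$ if $|\mu_D(y)|\le1$ and $\sigma_D^2(y)\ge1-1/L$. By Lemma 1 and (2), on $\mathcal E$ every untouched grid point is fresh.

**Lemma 3.** *Let $\tau$ be a stopping time and $x$ an $\mathcal F_\tau$-measurable point. For $\tau\le i\le N$, put $m_i=\mu_i(x)-\mu_\tau(x)$ and $w_i=\sigma_\tau^2(x)-\sigma_i^2(x)$. Conditionally on $\mathcal F_\tau$, for $h,q>0$:*

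*(a) Each of the events $\{\max_i m_i\ge h\}$ and $\{\min_i m_i\le-h\}$ has probability at most $e^{-h^2/2}$.*

*(b) With probability at least $\frac34e^{-q^2/2-2q}$, we have $m_i\le2-qw_i$ for all $i$.*

*Proof.* The increments of $m_i$ are conditionally centered Gaussian with variance $w_i-w_{i-1}$, and $0\le w_i\le1$. So $R_i=\exp(-qm_i-q^2w_i/2)$ is a martingale of mean one for every real $q$. The maximal inequality with $q=\pm h$ gives (a).

Under the law with density $R_N$, the process $Y_i=m_i+qw_i$ is a martingale with $\mathbb EY_N^2\le1$. So $\max_i|Y_i|\le2$ has probability at least $3/4$ under that law. On this event, $R_N=\exp(-qY_N+q^2w_N/2)\le e^{2q+q^2/2}$, which gives (b). ∎

**Lemma 4.** *(a) For $h>0$, let $Q$ count the points $y$ among the first $M$ touched points with $\min_i\mu_i(y)\le-h-1$. Then $\mathbb E[Q1_{\mathcal E}]\le Me^{-h^2/2}$.*

*(b) Let $0<\alpha'<\alpha$. If w.h.p. at most $n^{\alpha'}$ points are touched, then w.h.p. $\mu_i(x)\ge-\sqrt{2\alpha L}$ for all $i$ and $x$.*

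*Proof.* For (a), apply Lemma 3(a) just before the first touch of each point. On $\mathcal E$ the point is fresh until then. For (b), take $h=\sqrt{2\alpha L}-2$ and pass to nearest grid points. ∎

**Proof of Theorem 1.** We have $|V(D)|\le\beta+\mathbb E[\sup|f|\mid D]$. By (4),
$$V/\sqrt L\ \text{ has bounded second moment, uniformly over policies.}\tag{6}$$
Since $V(D)\ge\min\mu_D$, the lower bound on $V_n^{\rm opt}$ follows from (5), Lemma 4(b) and (6).

For the converse, choose $m=n^{\min\{\kappa,1\}-o(1)}$ points at mutual distance at least $\rho$, with $m\lceil L\rceil\le n$. Evaluate each at least $\lceil L\rceil$ times. By the Sudakov–Fernique inequality, the expected minimum of $f$ over these points is $-(1+o(1))\sqrt{2\log m}$. Their posterior variances are at most $\sigma^2/L$, so the expected maximum of $|f-\mu_D|$ over them is $O(1)$. Hence $\mathbb EV\le-(1-o(1))\sqrt{2\log m}$. ∎

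### B.3 Some properties of optimal batches

**Lemma 5.** *(a) For every nonempty closed $S\subseteq\mathbb X$, we have $\mathbb E\min_SU_{D\cup Z}\le\min_SU_D$. In particular, adding points to a batch cannot reduce its gain. Along LA-MinUCB, $\sum_{t\le n}\mathbb E\,\Gamma(D_{t-1})=O(\sqrt L)$.*

*(b) $\Gamma(D)\ge c\,\sigma_D(x_D)^3\ge cn^{-3/2}$.*

*(c) Let $Z$ have at most $b$ points, and suppose $s=|s_Z(x)-s_Z(x_D)|>0$. With $g=U_D(x)-V(D)$, we have $\Gamma(D)\ge s\,P(\zeta\ge1+g/s)$.*

*Proof.* (a) Apply (1) at a minimizer over $S$. The sum is then at most $V(\emptyset)-\mathbb EV(D_n)$, which is $O(\sqrt L)$ by (6).

(b) One evaluation at $x_D$ preserves its expected posterior mean and multiplies its standard deviation by $(1+\sigma_D^2(x_D)/\sigma^2)^{-1/2}$. Then use (3).

(c) By (1), $V(D\cup Z)\le V(D)+\min\{s_Z(x_D)\cdot\xi,\ g+s_Z(x)\cdot\xi\}$. So $G_D(Z)\ge\mathbb E(s\zeta-g)_+$. ∎

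The next lemma shows that an optimal batch has no spare points. It holds for every continuous kernel with $k(x,x)\le1$.

**Lemma 6.** *If $Z$ is an optimal batch and $Z'$ is obtained by deleting one point, then $G_D(Z)-G_D(Z')\ge c\,\Gamma(D)$, where $c$ depends only on $b$ and $\sigma$.*

*Proof.* The case $b=1$ is trivial. Let $m=b-1\ge1$, $r(x)=k_D(Z',x)$ and $B=(k_D(Z',Z')+\sigma^2I)^{-1}$. Define
$$H(y,F)=V(D)-\min_x\Big\{\mu_D(x)+r(x)\cdot y+\beta\sqrt{\sigma_D^2(x)-r(x)^TFr(x)}\Big\}$$
for the matrices $F\succeq0$ that make all radicands nonnegative. The function $H$ is jointly convex, is nondecreasing in $F$, and has $H(0,0)=0$. Moreover $G_D(Z')=\mathbb EH(Y,B)$ with $Y\sim\mathcal N(0,B)$.

Repeating the $j$-th point of $Z'$ halves its noise variance. By the Sherman–Morrison formula, this replaces $B$ by a matrix
$$B_j\succeq B+\tfrac{\sigma^2}{2}Be_je_j^TB .$$
Since $B\succeq I/(b+\sigma^2)$, the average $\bar B$ of the $B_j$ satisfies $\bar B\succeq(1+c_0)B$, with $c_0=\sigma^2/(2b(b+\sigma^2))$.

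Let $Y_j=Y+W_j$, where the $W_j\sim\mathcal N(0,B_j-B)$ are independent of each other and of $Y$. Their average $\bar Y$ has covariance $B+(\bar B-B)/m\succeq\lambda^2B$, where $\lambda=\sqrt{1+c_0/b}$. Therefore
$$\Gamma(D)\ge\frac1m\sum_j\mathbb EH(Y_j,B_j)\ge\mathbb EH(\bar Y,\bar B)\ge\mathbb EH(\lambda Y,\lambda B)\ge\lambda\,G_D(Z').$$
The second inequality is convexity. The third holds because $\bar B\succeq\lambda B$ and $\bar Y$ is distributed as $\lambda Y$ plus an independent centered vector. The last uses convexity and $H(0,0)=0$. The lemma follows with $c=1-1/\lambda$. ∎

Fix $\eta\in(0,1)$. We call $D$, or an iteration starting from $D$, *ordinary* if $\Gamma(D)\le n^{-\eta}$. By Lemma 5(a) and Markov's inequality,
$$\text{w.h.p. at most } n^{2\eta}\text{ iterations are not ordinary.}\tag{7}$$

**Lemma 7.** *Let $D$ be ordinary and $Z$ an optimal batch. Put $u=-V(D)$ and $A=\big(2\log(1/\Gamma(D))+\sqrt L\big)^{1/2}$.*

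*(a) $A^2\le3L+o(L)$ and $\sigma_D(x_D)\le Cn^{-\eta/3}$.*

*(b) If $0<q\le3\sqrt L$ and $U_D(x)+1\le V(D)+q\sigma_D^2(x)$, then $A^2\le q^2(\sigma_D^2(x)+\chi-1)+o(L)$.*

*(c) If there is a fresh point, then $A^2\le\chi u^2+o(L)$ and $u\ge\sqrt{\eta L/\chi}$.*

*(d) Every $z\in Z$ has a **witness**, meaning a point $x$ with $|x-z|\le\rho$ and*
$$\mu_D(x)+u\le A|s_Z(x)|+1 .$$

*Proof.* Part (a) follows from Lemma 5(b).

(b) Let $v=\sigma_D^2(x)$. The hypothesis gives $v\ge1/q$. A batch of $b$ copies of $x$ has an update vector of norm $v/\sqrt{v+\chi-1}\ge c/\sqrt L$ at $x$, and of norm at most $Cn^{-\eta/3}$ at $x_D$. Apply Lemma 5(c) with $g\le qv$, so that $g/s\le(1+o(1))q\sqrt{v+\chi-1}$.

(c) A fresh point shows that $u\ge-\beta-1$. If $u\le2\sqrt L$, apply (b) to it with $q=u+\beta+3$. Otherwise the first claim follows from (a). The second claim follows from the first and $A^2\ge2\eta L$.

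(d) Delete $z$ from $Z$ to obtain $Z'$, and let $x^+$ minimize $U_{D\cup Z}$. Let $s'$ be the update coefficient of $z$ given $D\cup Z'$, and $\zeta$ its standardized prediction error. By (1),
$$V(D\cup Z')-V(D\cup Z)\le|s'(x^+)|\,(|\zeta|+\beta).$$
Here $|s'|\le1$, and by Lemma 1 it is negligible at distance at least $\rho$ from $z$. Take expectations and split according to whether $|\zeta|\le L$. Lemmas 6 and 5(b) give
$$P(|x^+-z|\le\rho)\ge\Gamma(D)/L^2 .$$
On the other hand, $P(|\xi|>A)\le C(1+A)^be^{-A^2/2}<\Gamma(D)/L^2$. So some outcome has both $|\xi|\le A$ and $|x^+-z|\le\rho$. For this outcome,
$$\mu_D(x^+)-A|s_Z(x^+)|\le U_{D\cup Z}(x^+)\le U_{D\cup Z}(x_D)\le-u+A\sigma_D(x_D)\le-u+1 .\qquad∎$$

### B.4 Proof of the lower bound

Let $M_t$ be the number of touched points after iteration $t$. Let $T_\alpha$ be the first $t\le n$ with $V(D_t)<-\sqrt{2\alpha L}$, and set $T_\alpha=\infty$ if there is none.

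**Proposition 1.** *Fix $\alpha'>\alpha>0$. W.h.p., $M_t\le n^{\alpha'}$ for all $t\le\min\{n,T_\alpha\}$. If $\alpha>\alpha_*$, then w.h.p. $M_n\le n^{\alpha'}$.*

*Proof.* Choose $\eta\in(0,1)$ with $\alpha+3\eta\le\alpha'$, and a constant $0<\delta<1/(10\chi^2)$, to be taken small. Put
$$a=\sqrt{2\alpha L},\qquad q=\frac a{1-9\chi\delta},\qquad h=\delta\sqrt{\eta L/\chi}.$$
Call an iteration starting from $D$ *exploratory* if it is ordinary, there is a fresh point, and some point of its batch has a witness $x$ with $\mu_D(x)\ge-h$. This is decided before the batch is evaluated.

**Step 1: properties of an exploratory iteration.** Lemma 7(c) gives $h\le\delta u$. So, by (2),
$$(1-\delta)u\le\mu_D(x)+u\le A|s_Z(x)|+1\le A/\sqrt\chi+1.\tag{8}$$
Together with Lemma 7(a) and (c), this shows that $u$ is of order $\sqrt L$, and that
$$A^2\ge(1-\delta)^2\chi u^2-o(L),\qquad u^2\le\frac{2\alpha_*+o(1)}{(1-\delta)^2}\,L\le4L.\tag{9}$$
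Lemma 7(c) also gives $A\le\sqrt\chi\,u+o(\sqrt L)$. Inserting this into (8) yields $\mu_D(x)\le o(\sqrt L)$ and $\sqrt\chi\,|s_Z(x)|\ge1-2\delta$. Hence, by (2),
$$\sigma_D^2(x)\ge1-4\delta,\qquad \sigma_{D\cup Z}^2(x)\le1-\frac1{2\chi}.\tag{10}$$

**Step 2: a promising witness blocks further exploration.** Consider an exploratory iteration with $u\le a$, and select its witness $x$ measurably. Suppose the event of Lemma 3(b) occurs for $x$, with $\tau$ the start of this iteration. We claim that no later iteration is exploratory with $u\le a$.

Suppose one is. Let it start from $\tilde D$, with corresponding values $\tilde u\le a$ and $\tilde A$, and put $v=\sigma^2_{\tilde D}(x)$. By (10),
$$1-v\ge\frac1{2\chi},\qquad \sigma_D^2(x)-v\ge(1-8\chi\delta)(1-v).$$
The choice of $q$ then gives
$$\mu_{\tilde D}(x)\le o(\sqrt L)-q\big(\sigma_D^2(x)-v\big)\le o(\sqrt L)-a(1-v)-\frac{a\delta}2\le-\tilde u(1-v)-\beta-1 .$$
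Thus $U_{\tilde D}(x)+1\le V(\tilde D)+\tilde uv$. Lemma 7(b), with $\tilde u$ in the role of $q$, gives
$$\tilde A^2\le\Big(\chi-\frac1{2\chi}\Big)\tilde u^2+o(L).$$
This contradicts (9) for $\tilde D$, because $2\delta\chi<1/(2\chi)$ and $\tilde u^2\ge\eta L/\chi$. The claim follows.

For small $\delta$, the event of Lemma 3(b) has conditional probability at least $n^{-\alpha-\eta}$. So each exploratory iteration with $u\le a$ is the last of its kind with at least that conditional probability. W.h.p. there are at most $n^{\alpha+2\eta}$ of them.

If $\alpha>\alpha_*$ and $\delta$ is small, then by (9) every exploratory iteration has $u\le a$.

**Step 3: the other iterations touch few points.** Let $M=n^{\alpha+3\eta}$, and work on $\mathcal E$. Suppose $t\le n$ is the first iteration with $M_t>M$, and that either $t\le T_\alpha$ or $\alpha>\alpha_*$. Then $M_t\le2M$. Every iteration up to $t$ starts with an untouched, hence fresh, grid point. By (7) and Step 2, w.h.p. at most $2n^{\alpha+2\eta}$ of these iterations are exploratory or not ordinary.

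In each remaining iteration, every batch point is within $\rho$ of a point with posterior mean below $-h$. The additional evaluation is also made at such a point. Indeed, if $D'$ is the dataset after the batch, then (1) and Lemma 7(a) give
$$\mu_{D'}(x_{D'})\le V(D')\le-u+1<-h .$$
So all these evaluations lie within $\rho+1$ of a touched grid point whose posterior mean is at some time at most $-h+1$. By Lemma 4(a), w.h.p. there are at most $Mn^{-c}$ such points among the first $2M$. Therefore
$$M<M_t\le\Lambda\big(n^{\alpha+2\eta}+Mn^{-c}\big),$$
which is false for large $n$. ∎

**Proof of Theorem 2.** Choose $\alpha'$ strictly between $\min\{\kappa,1,\alpha_*\}$ and $\alpha$. By (5) or Proposition 1, w.h.p. $M_n\le n^{\alpha'}$. Apply Lemma 4(b) and $V(D)\ge\min\mu_D$. ∎

### B.5 Proof of the matching upper bound

For any fixed $\gamma>0$, apply Lemma 3(a) at the minimizer of the UCB after iteration $T_\gamma$. Since standard deviations only decrease, w.h.p.
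$$V(D_t)\le-\sqrt{2\gamma L}+L^{1/4}\quad\text{for all }T_\gamma\le t\le n.\tag{11}$$

**Proof of Theorem 3.** The admissible ranges of $\alpha$ are open. So by (11) it suffices to show that $P(T_\alpha=\infty)\to0$.

Let $\eta=\alpha/J$ for a large integer $J$, with $\alpha+\eta<\min\{\kappa,1\}$ and $\alpha/\alpha_*+6\eta<1$. By Proposition 1, outside an event of probability $o(1)$, $T_\alpha=\infty$ implies $M_n\le n^{\alpha+\eta}$. On $\mathcal E$, a fresh point then exists in every iteration. By Lemma 7(c) and the definition of ordinary, every iteration satisfies
$$\Gamma(D_{t-1})\ge n^{-\alpha\chi-o(1)}=n^{-\frac32\alpha/\alpha_*-o(1)}.\tag{12}$$
If $\alpha<1/\chi$, Lemma 5(a) shows that this has probability $o(1)$. That proves the Matérn claim.

From now on the kernel is RBF. We show that, outside an event of probability $o(1)$, $T_\alpha=\infty$ would force the number of iterations to be $o(n)$.

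**Step 1: few regions compete with the current solution.** Call $x$ a *contender* for $D$ if $U_D(x)\le V(D)+1$. Let $\mathcal C$ be the set of points that are contenders at the start of some ordinary iteration. We claim that $\mathcal C$ is covered by $n^{3\eta}$ unit balls.

Put $t_0=0$ and $t_j=T_{j\eta}$ for $1\le j\le J$. Consider an ordinary $D_t$ with $t_j\le t<t_{j+1}$. The grid point $y$ nearest to a contender has $\mu_{D_t}(y)\le V(D_t)+2$, so it is touched, by Lemma 7(c). By Proposition 1, it is among the first $n^{(j+2)\eta}$ touched points.

For $j=0$ there are at most $n^{2\eta}$ such points. For $j\ge1$, (11) gives $\mu_{D_t}(y)\le-\sqrt{2j\eta L}+o(\sqrt L)$. By Lemma 4(a), the expected number of points with both properties is at most $n^{2\eta+o(1)}$. Markov's inequality proves the claim.

**Step 2: iterations with an uncertain evaluation.** By (12), every ordinary iteration has $\epsilon^3\le\Gamma(D)<8\epsilon^3$ for one of the $O(L)$ values $\epsilon\in\{1,\frac12,\frac14,\dots\}$ satisfying
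$$\epsilon^{-2}\le n^{\alpha/\alpha_*+\eta}.$$
Call such an iteration *$\epsilon$-fine* if every batch point $z$ satisfies both conditions below.

- $\sigma_D(z)\le L^{-2}$.
- $\sigma_D(z)\le\epsilon$ if $z$ is within $\rho$ of a contender for $D$.

All evaluation points are covered by $M_n$ unit balls. The $\rho$-neighborhood of $\mathcal C$ is covered by $\Lambda n^{3\eta}$ unit balls. By Lemma 2, the number of ordinary iterations that are not fine is at most
$$\Lambda n^{\alpha+\eta}+\Lambda n^{\alpha/\alpha_*+4\eta}=o(n).$$

**Step 3: a fine iteration compares only accurately known points.** In an $\epsilon$-fine iteration, let $\mathcal K$ consist of $x_D$ and all points that minimize $U_{D\cup Z}$ for some $|\xi|\le L$. By (1), every $x\in\mathcal K$ satisfies
$$U_D(x)-V(D)\le(L+\beta)\big(|s_Z(x)|+|s_Z(x_D)|\big).\tag{13}$$
By (2), $|s_Z|\le CL^{-2}$ everywhere, so all points of $\mathcal K$ are contenders. For a contender $x$, Lemma 1, (2) and (3) give $|s_Z(x)|\le C\epsilon\,\sigma_D(x)$. Also $\sigma_D(x_D)\le C\epsilon$, by Lemma 5(b).

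Suppose some $x\in\mathcal K$ has $w=\sigma_D(x)>L^2\epsilon$. Then the right side of (13) is at most $Cw^2/L$. For a single evaluation at $x$, the quantity $s$ in Lemma 5(c) is at least
$$\frac{w\,(w-\sigma_D(x_D))}{\sqrt{1+\sigma^2}}\ge cw^2 .$$
Thus $\Gamma(D)\ge cw^2>8\epsilon^3$, a contradiction. Hence
$$\sigma_D\le L^2\epsilon\quad\text{on }\mathcal K.\tag{14}$$

**Step 4: counting the fine iterations.** Fix $\epsilon$ and divide the run into phases. The first phase starts at the first $\epsilon$-fine iteration. A phase starting from $D$ is assigned the set
$$S=\{x:\sigma_D(x)\le2L^2\epsilon\}.$$
The next phase starts at the first later $\epsilon$-fine iteration with $\mathcal K\not\subseteq S$. These are stopping times, defined without reference to any high-probability event.

From the start of a phase, $W=\min_SU$ is a supermartingale, by Lemma 5(a). In each $\epsilon$-fine iteration of the phase, $W=V$ before the batch, and also after it if $|\xi|\le L$. By (1), the remaining outcomes contribute negligibly. So $W$ decreases by at least $\epsilon^3/2$ in conditional expectation.

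At all times $W$ is at least the posterior expectation of $\min_Sf$. Its total expected decrease from the start of the phase is therefore at most
$$2\beta L^2\epsilon+\mathbb E\big[\max_S(\mu_D-f)\mid D\big]\le\Lambda\epsilon .$$
The last inequality is Dudley's entropy bound. It applies because the process has standard deviation at most $2L^2\epsilon$ on $S$, its increments have standard deviation at most $|x-x'|$, and $\log(R/\epsilon)=O(L)$. Thus each phase contains at most $\Lambda\epsilon^{-2}$ $\epsilon$-fine iterations in expectation.

By (14), each change of phase exhibits a point of $\mathcal C$ whose standard deviation has at least halved since the previous phase began. By Step 1 and Lemma 2, there are at most $n^{4\eta}$ phases. Summed over $\epsilon$, the expected number of fine iterations in the first $n^{4\eta}$ phases is at most $\Lambda n^{\alpha/\alpha_*+5\eta}$. So w.h.p. this number is at most $n^{\alpha/\alpha_*+6\eta}=o(n)$.

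Together with (7) and Step 2, this accounts for every iteration and gives a total of $o(n)$. There are $n$ iterations, so $P(T_\alpha=\infty)\to0$. ∎

**Proof of Corollary 1.** By (6), the bounds in probability of Theorems 2 and 3 pass to expectations. Divide by the value in Theorem 1. ∎

**Proof of Corollary 2.** The choices of LA-MinUCB do not depend on the horizon. For any $\kappa>0$, take $n=\lceil R^{d/\kappa}\rceil$. The target level is then $-\sqrt{(2p^2\kappa+o(1))\log n}$.

If $p^2\kappa<\min\{1,\alpha_*\}$, Theorem 3 gives $T\le n$ w.h.p. If $p^2\kappa>\min\{1,\alpha_*\}$, Theorem 2 gives $T>n$ w.h.p. The critical exponent is therefore $1/\kappa=p^2\max\{1,1/\alpha_*\}$.

For an arbitrary policy, (5) and Lemma 4(b) show that w.h.p. the level is not reached within $N$ evaluations when $p^2\kappa>1$. ∎
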